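# Measurement Bounds for Uniform and Stable List Recovery With Multiple Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study compressed sensing when the decoder holds $J\ge1$ side information signals. All but $p$ of the $n$ entries of the target are close to zero or to the corresponding entry of one of these signals, and the decoder does not know which signal is right where. We seek one matrix that serves all targets and all side information, with a decoder that amplifies Euclidean errors by at most $\kappa$. With fewer than $n$ measurements, such a decoder must return a list. Put $h=n\log(J+1)/\log\kappa$. Let $\log\kappa/\log(J+1)\to\infty$, with $n$ larger than a fixed polynomial in $J$ and $\log\kappa$. We prove that $(1+o(1))(p^{1/3}+h^{1/3})^3$ designed measurements suffice, and that $(1-o(1))(p+h)$ are necessary for lists of size $e^{o(n)}$. These bounds differ by a factor of at most $4+o(1)$, and they agree to first order when $p/h\to0$ or $p/h\to\infty$. The list size is at most $\exp(\mathrm{poly}(J,\log\kappa))$, independently of $n$. The decoder uses polynomially many real operations when $J\log\kappa\le(\log n)^c$ for a small absolute constant $c$.

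## I. Introduction

Compressed sensing (CS) recovers a vector of length $n$ with $p$ nonzero entries from $O(p\log(en/p))$ linear measurements [1], [2]. The guarantee is *uniform*, since one matrix serves every signal. It is *stable*, since small errors in the model or the data cause small errors in the output. It is also attained by an efficient decoder.

The decoder often knows signals that resemble the target. Modified-CS [3] uses one support estimate, and $\ell_1$-$\ell_1$ minimization [4] uses one similar signal. Van Luong, Seiler, Kaup, Forchhammer and Deligiannis [5] considered several signals $z_1,\dots,z_J$, together with $z_0=0$. They singled out the number $p$ of entries at which the target differs from *every* $z_j$. We call these entries *innovations*. Their number can be small even when each $z_j$ is wrong in most positions.

### A. Motivation

The analysis in [5] gives the bound $2p\log(n/p)+\frac75p+1$ for weighted $n$-$\ell_1$ minimization with Gaussian measurements. Its weights are evaluated at the unknown target, so they already indicate which $z_j$ is right at each entry. It also assumes exact data and a matrix drawn independently of the signals. Independence can fail, for example when the side information was itself decoded with the same matrix. Two questions remain.

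- How many measurements does it cost not to know which side information signal is right at each entry?
- Can this cost be met with a uniform, stable and efficient guarantee?

Earlier work answers related questions under other assumptions. For random signals of known law, the information dimension determines the measurement rate [6]. Spatial coupling attains that rate [7], also with two terminals [8]. For an alphabet fixed before the matrix is designed, see [9], [10]. Lattice reduction recovers discrete signals from very few measurements of exponential precision [11]. None of these guarantees is uniform over real candidate values chosen after the matrix.

Over finite alphabets, the analogous problem is list recovery of codes [12]–[14], where stability does not arise. Lists of sparse approximations are studied in [15].

### B. Contributions

Theorems 1 and 2 determine the number of measurements within a factor $4+o(1)$, when $\log\kappa/\log(J+1)$ is large and $n\ge\mathrm{poly}(J,\log\kappa)$. The answer has two terms.

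- Each innovation costs one measurement, with no factor $\log(n/p)$.
- The unknown selection among the side information signals costs $h=n\log(J+1)/\log\kappa$ measurements.

Each term has the exact leading constant when it dominates the other. The decoder is not told the quality of any $z_j$ or the noise level. For fixed $J$ and $\kappa$ it runs in polynomial time and returns a list of bounded size. The matrix is designed, and we make no such claim for i.i.d. Gaussian matrices.

The main step is a fixed change of norm. In the new norm, the errors of any current estimate lie near computable subspaces of low dimension, outside a controlled set of coordinates. This holds for all side information and at all scales. An expander graph then combines these local subspaces into one global subspace.

Several ingredients come from earlier work. Confining a list to a small subspace is an idea from linear-algebraic list decoding [16]. Spreading errors with an expander follows [17]. Our decreasing gains are related to multilevel concatenation [18] and power allocation [19]. The dimension count in Lemma 4 adapts the local-to-global correlation argument of [20]. The list-size lower bound adapts an argument for linear codes [21].

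### C. Outline

Section II collects known facts. Section III states the problem and describes the matrix and the decoder. Section IV gives the measurement bounds, and Section V concludes. The proofs are in the appendices.

## II. Background

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Distances are Euclidean unless stated otherwise. The letters $C,c$ and all implied constants are absolute. Running times count real operations, and a singular value decomposition is counted as cubic time.

**Fact 1 (Sign patterns [22]).** If $Q\ge N_0$, then $Q$ real polynomials of degree at most $3$ in $N_0$ variables take at most $(24eQ/N_0)^{N_0}$ sign patterns in $\{-,0,+\}^Q$.

**Fact 2 (Expanders [23]).** For $D\ge3$ and every $N$, one can construct in polynomial time a $D$-regular bipartite multigraph on $N+N$ vertices whose normalized second singular value is at most $\lambda=2/\sqrt D$. Hence vector-valued functions $F,F'$ on the two sides satisfy

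$$\frac1D\sum_{\text{edges }(a,a')}\langle F_a,F'_{a'}\rangle\le\frac1N\Big\langle\sum_aF_a,\sum_{a'}F'_{a'}\Big\rangle+\lambda\Big(\sum_a\|F_a\|^2\sum_{a'}\|F'_{a'}\|^2\Big)^{1/2}.\tag{1}$$

**Fact 3 (Gaussian matrices [24, Ch. 9]).** Let $B$ be $\varepsilon n\times n$, with $\varepsilon\le1$ and independent $\mathcal N(0,1/(\varepsilon n))$ entries. Each of the following holds with probability at least $1-2e^{-c\varepsilon n}$:

- $\|B\|\le3/\sqrt\varepsilon$.
- $\|w\|/2\le\|Bw\|\le2\|w\|$ for a fixed vector $w$.
- $\|B_\Omega^{\mathsf T}B_\Omega-I\|\le1/8$ for all column sets with $|\Omega|\le k$, provided $k\log(en/k)\le c\varepsilon n$.

## III. Recovery With Multiple Side Information

### A. Problem Statement

Let $J\ge1$, $\ell=J+1$ and $z_0=0$. Given $Z=(z_1,\dots,z_J)$, define

$$\mathcal X_p=\{x\in\mathbb R^n:\ x_i\in\{z_{0i},\dots,z_{Ji}\}\text{ for all but at most }p\text{ indices }i\},$$

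and let $\sigma_p(x)=\operatorname{dist}(x,\mathcal X_p)$. Thus $\sigma_p(x)$ is the norm of the vector $(\min_j|x_i-z_{ji}|)_i$ after its $p$ largest entries are deleted.

**Definition.** A *$(p,J,\kappa,\Lambda)$-scheme* consists of a matrix $\Phi\in\mathbb R^{m\times n}$ with $\|\Phi\|\le1$, and a decoder. Given any $y\in\mathbb R^m$, any $Z$ and any $\beta\ge\zeta>0$, the decoder returns at most $\Lambda$ vectors. For every $x$ with $\|x\|\le\beta$, one of them must satisfy

$$\|\hat x-x\|\le\kappa\big(\sigma_p(x)+\|y-\Phi x\|\big)+\zeta.\tag{2}$$

The target, the side information and the noise may all depend on $\Phi$. Throughout, put

$$u=\frac{\log\kappa}{\log\ell},\qquad h=\frac nu,\qquad\eta=u^{-1/4}.$$

### B. The Measurement Matrix

In this section, assume that $u$ exceeds a large absolute constant. Set

$$q=\lceil u^2\rceil,\quad\varepsilon=1/q,\quad\xi=q^{-2},\quad d_*=6\ell q^4,$$

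$$s=4qd_*,\quad D=64d_*^4\xi^{-16},\quad S=sD,\quad b=qS.$$

All these sizes are at most $(\ell u)^C$, and $\lambda=2/\sqrt D=\xi^8/(4d_*^2)$. Assume that $b$ divides $n$, and that $n$ is at least a sufficiently large power of $\ell u$.

Divide the coordinates into *blocks* of length $b$. Divide each block into $q$ *windows* of length $S$, and each window into $D$ *cells* of length $s$. Take the graph of Fact 2 with $N=n/S$. Identify windows with left vertices and cells with edges. For a vertex $a$ on either side, $v_a\in\mathbb R^S$ is the restriction of $v\in\mathbb R^n$ to the cells at $a$.

*1) The change of norm.* Let $\gamma$ be the point of $[\eta,1-\eta]$ nearest to $\gamma_*=p^{1/3}/(p^{1/3}+h^{1/3})$. For each *level* $\nu=0,1,\dots$, put

$$\varphi_\nu=\frac{(1+\eta)\gamma^{-\nu}}{(1-\gamma)^2u},\qquad n_\nu=\lceil q\varphi_\nu\rceil+1.$$

Call a level *active* if $n_\nu<q$. There are at most $1+\eta^{-1}\log u\le q$ active levels. With a sufficiently large absolute constant $C_1$, put

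$$K=b^{C_1/\eta},\quad\theta=\frac{\xi}{72K^2},\quad K_\nu=K\ell^{1/((1-\gamma)\varphi_\nu)},\quad g_i=\prod_{\nu:\,n_\nu<i}\frac\theta{K_\nu}\quad(1\le i\le q).$$

Draw a Haar orthogonal matrix $O$ of size $b$. The block-diagonal map $T$ applies $O$ to each block, and then multiplies the $i$th window of the block by $g_i$. Write $\|w\|_T=\|Tw\|$ and $K_*=1/g_q$.

*2) The measurements.* Put

$$p'=p+2\varepsilon n,\qquad f=\varphi_0+\frac{p'}{\gamma^2n}+2\varepsilon,\qquad r(t)=\lceil((1+\eta)t+5\varepsilon)S\rceil,$$

and assume $(1+\eta)f+6\varepsilon\le1$. Draw uniformly random matrices $R_1,R_2$ with $r(f)$ and $r(\varepsilon)$ orthonormal rows in $\mathbb R^S$. Define

$$A_1v=(R_1v_a)_{a\text{ right}},\qquad A_2v=(R_2v_a)_{a\text{ left}}.$$

Draw $B,B'$ as in Fact 3, with all draws independent. The measurement matrix is

$$\Phi=\frac1{5\sqrt q}\begin{bmatrix}A_1\\A_2\\B\\B'\end{bmatrix}T.\tag{3}$$

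On the event $\|B\|,\|B'\|\le3\sqrt q$,

$$\|\Phi w\|\le\|w\|_T\le\|w\|\le K_*\|w\|_T.\tag{4}$$

### C. The Decoder

Write $\rho(x)=\|y-\Phi x\|$ and $E=5\sqrt q/\theta$.

**Proposition 1 (Halving the error).** With probability at least $3/4$ over $O,R_1,R_2,B$, there is a procedure HALVE with the following property. Given any $y$, $Z$, center $c_0$ and radius $\tau>0$, it returns at most $M=\exp((\ell u)^C)$ vectors in $Mn^3$ operations. Every $x\in\mathcal X_{p'}$ with

$$\|x-c_0\|_T\le\tau,\qquad\rho(x)\le\tau/E$$

is within $T$-distance $\tau/2$ of an output. The procedure uses neither $B'$ nor the corresponding entries of $y$.

*Proof.* See Appendix B. ∎

Applying HALVE recursively $k$ times gives at most $M^k$ vectors. One of them is within $T$-distance $2^{-k}\tau$ of $x$ whenever, in addition, $\rho(x)\le2^{-k}\tau/E$.

We use two further procedures.

- PROJECT returns a $T$-nearest point of $\mathcal X_p$. In each block it enumerates the selections and innovation sets and solves a least-squares problem for each. It then distributes the budget $p$ among the blocks by dynamic programming.
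- PRUNE scans a finite subset of $\mathcal X_p$ in order of increasing $\rho$. It keeps $x$ if $\|x-x'\|_T>E^3\rho(x)$ for every $x'$ already kept.

**Algorithm 1.**

1. Set $\tau=2\beta$ and $\mathcal L_\tau=\{0\}$.
2. While $\tau>\zeta/\kappa$, do the following.
   - Apply HALVE recursively $\lceil4\log_2E\rceil$ times, starting from each point of $\mathcal L_\tau$ with radius $\tau$.
   - Apply PROJECT to every output.
   - Apply PRUNE to the resulting set, call the result $\mathcal L_{\tau/2}$, and halve $\tau$.
3. Return PRUNE of the union of all the lists $\mathcal L_\tau$.

## IV. Measurement Bounds

### A. Derived Bounds

**Theorem 1 (Upper bound).** There is an absolute constant $C$ with the following property. Let $J\ge1$, $\kappa\ge3$, $H=(\ell\log\kappa)^C$, $n\ge H^2$ and $0\le p\le n$. Then there is a $(p,J,\kappa,e^H)$-scheme with

$$m\le(1+C\eta)\big(p^{1/3}+h^{1/3}\big)^3.\tag{5}$$

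Its decoder uses at most $e^H\big(n\log(3\beta/\zeta)\big)^3$ operations. A randomized polynomial-time construction produces such a matrix with probability at least $1/2$.

*Proof.* See Appendix C. ∎

**Theorem 2 (Lower bounds).** Let $J\ge1$, $\kappa\ge1$, $0\le p<n$ and $0<\delta\le1$. Every $(p,J,\kappa,\Lambda)$-scheme, whatever its running time, has $m\ge p$ and satisfies

$$m-p\ge\frac{(n-p)(\log\ell-3\delta)-\log\Lambda}{\log(17\ell\kappa/\delta)},\qquad\Lambda\ge\ell^{\lfloor(n-p)/(m-p+1)\rfloor}.\tag{6}$$

In particular, if $\Lambda\le e^{\eta n}$ then

$$m\ge(1-C\eta)(p+h).\tag{7}$$

These bounds hold even if (2) is required only for noiseless data $y=\Phi x$.

*Proof.* See Appendix D. ∎

### B. Further Analysis and Comparison With Known Bounds

**Tightness.** We have $p+h\le(p^{1/3}+h^{1/3})^3\le4(p+h)$. As $u\to\infty$, bounds (5) and (7) therefore differ by a factor of at most $4+o(1)$. Their ratio tends to one if also $p/h\to0$ or $p/h\to\infty$.

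**A fixed fraction of innovations.** Fix $J$ and $\delta>0$. For large $n$, Theorem 1 gives $m\le p+\delta n$ with amplification and list size independent of $n$. When $p/n$ is a small constant, this improves the leading term $2p\log(n/p)$ of [5] to nearly $p$. It needs no weights computed from the target.

**The cost of selection.** By (7), a uniform stable guarantee with lists of size at most $e^{\eta n}$ must pay about $h$ measurements even when $p=0$. This does not contradict [5], whose bound concerns a different problem.

**Lists are necessary.** Taking $\Lambda=1$ in (6) forces $m\ge n$. This applies to every decoder with a single output, including every version of $n$-$\ell_1$ minimization. A few independent measurements remove the list.

**Corollary 1 (Unique recovery).** Under the assumptions of Theorem 1, let $0<\delta<1$. Take $k=O(H+\log(1/\delta))$ further measurements $y'=Gx+e'$. Suppose that $G$ has i.i.d. $\mathcal N(0,1/k)$ entries, independent of $x$ and of the list. Then, with probability at least $1-\delta$, the list element minimizing $\|G\hat x-y'\|$ has error at most four times the right side of (2), plus $4\|e'\|$.

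*Proof.* By Gaussian norm concentration and a union bound, $G$ preserves the norms of all the differences $\hat x-x$ within a factor $2$. If $x^*$ is the best list element, the selected one satisfies

$$\|\hat x-x\|\le2\big(\|G(x^*-x)\|+2\|e'\|\big)\le4\|x^*-x\|+4\|e'\|.\qquad∎$$

## V. Conclusion

For large $\log\kappa/\log(J+1)$ and $n\ge\mathrm{poly}(J,\log\kappa)$, uniform stable list recovery takes $\Theta(p+n\log(J+1)/\log\kappa)$ measurements. The leading constant is exact when either term dominates.

Three matters are left open. The exact constant is not determined when $p$ and $h$ are comparable. Our list size is larger than the lower bound in (6). Finally, our decoder is shown to be polynomial only for $J\log\kappa\le(\log n)^c$, and its constants are far too large for practical use.

## Appendix A: A Lemma for Local Models

**Lemma 1.** Let $b\ge r>k+2\Delta$ and $\Delta\ge d$, all positive integers. For each $\pi$ in a finite set $\mathcal P$, let $F_\pi(z)$ be a $b\times k$ matrix whose entries are affine functions of $z\in\mathbb R^{d\Delta}$. Put $\mathcal U(z)=\bigcup_\pi\operatorname{range}F_\pi(z)$ and

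$$\log\Gamma=\frac{\log|\mathcal P|+Cr\log b}{r-k-2\Delta}.$$

Let $R$ be a uniformly random $r\times b$ matrix with orthonormal rows. With probability at least $1-b^{-2}$, for every $z$ and every $\mu>0$ there is a subspace $V$ with $\dim V<d$ such that

$$\operatorname{dist}(w,V)\le\Gamma\big(\|Rw\|+\mu\|w\|\big)\qquad\text{for all }w\in\mathcal U(z).$$

This subspace can be computed in $(b|\mathcal P|)^{O(d)}$ operations.

*Proof.* Let $\mathcal S$ be the set of $b\times d$ matrices with orthonormal columns whose range is spanned by vectors from a single $\mathcal U(z)$. Each has the form

$$[F_{\pi_1}(z)t_1,\dots,F_{\pi_d}(z)t_d]\,W,\qquad t_i\in\mathbb R^k,\quad W\in\mathbb R^{d\times d}.$$

For fixed $\pi_1,\dots,\pi_d$, the entries are polynomials of degree at most $3$ in at most $d(k+2\Delta)$ variables.

Let $1/\alpha$ be a positive integer. Compare each entry with each point of $\alpha\mathbb Z\cap[-1,1]$, which gives at most $3bd/\alpha$ polynomials. Two members of $\mathcal S$ with the same sign pattern are within Frobenius distance $\alpha b$. By Fact 1, $\mathcal S$ contains an $\alpha b$-net of size at most

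$$|\mathcal P|^d(200b/\alpha)^{d(k+2\Delta)}.$$

Realize the row space of $R$ as that of a standard Gaussian $r\times b$ matrix $G$. Markov's inequality gives $\|G\|\le2b^2$, except with probability at most $1/(4b^2)$. On this event, if some $U\in\mathcal S$ has $\|RU\|\le\alpha$, then some net point $U'$ has $\|GU'\|_F\le4\alpha b^3$.

For fixed $U'$, the matrix $GU'$ is standard Gaussian, so this has probability at most $(4\alpha b^3)^{rd}$. The union bound over the net is at most

$$\big[|\mathcal P|(800b^4)^r\alpha^{r-k-2\Delta}\big]^d.$$

It is at most $1/(2b^2)$ for $1/\alpha=\lceil(2b^2|\mathcal P|(800b^4)^r)^{1/(r-k-2\Delta)}\rceil$. Assume from now on that $\|RU\|>\alpha$ for all $U\in\mathcal S$.

Fix $z$ and $\mu$. In each $\operatorname{range}F_\pi(z)$, choose a basis that is orthonormal for the norm $|w|=(\|Rw\|^2+\mu^2\|w\|^2)^{1/2}$. Let $\mathcal W$ be the union of these bases. If its span has dimension less than $d$, take that span as $V$.

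Otherwise, find by enumeration $w_1,\dots,w_d\in\mathcal W$ spanning a parallelepiped of maximal Euclidean volume. Some Euclidean unit vector $\sum_ic_iw_i$ has an image under $R$ of norm greater than $\alpha$. Since $\|Rw_i\|\le1$, some $|c_i|$ exceeds $\alpha/d$. This $w_i$ is within $d/\alpha$ of the span $V$ of the other $d-1$ vectors.

By maximality of the volume, every member of $\mathcal W$ is within $d/\alpha$ of $V$. Expanding $w\in\mathcal U(z)$ in its basis gives

$$\operatorname{dist}(w,V)\le\sqrt b\,(d/\alpha)|w|\le\Gamma|w|.\qquad∎$$

## Appendix B: Proof of Proposition 1

Let $v=T(x-c_0)/\tau$, so that $\|v\|\le1$. From $5\sqrt q\,(y-\Phi c_0)/\tau$, the decoder knows $A_1v$, $A_2v$ and $Bv$, each up to an error of norm at most $\theta$.

Let $(V_a)$ be subspaces of $\mathbb R^S$ indexed by one side of the graph. We say that $v$ is *$(t,\alpha)$-close* to $(V_a)$ if, after at most $tN$ exceptional vertices are removed,

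$$\sum_a\operatorname{dist}(v_a,V_a)^2\le\alpha^2.$$

In what follows, the subspaces are computed from the decoder's input. The exceptional vertices may depend on $x$ and are never computed.

**Lemma 2.** With probability at least $1-q/b^2$ over $O$, for all inputs one can compute left subspaces of dimension at most $d_1=4\ell q^2$ to which every such $v$ is $(f,2\theta)$-close.

*Proof.* Fix an active level $\nu$. Let $w$ be the restriction of $x-c_0$ to a block with at most $\gamma\varphi_\nu b$ innovations.

Apply Lemma 1 with the $\ell b$ numbers $z_{ji}-c_{0i}$ as parameters. A pattern $\pi$ consists of a selection $j(i)$ for each coordinate and a set of $\lfloor\gamma\varphi_\nu b\rfloor$ coordinates. The columns of $F_\pi$ are the selected vector $(z_{j(i)i}-c_{0i})_i$ and the unit vectors of that set. Then $w\in\mathcal U(z)$. Take

$$k=\lfloor\gamma\varphi_\nu b\rfloor+1,\quad\Delta=S/4,\quad d=4\ell q,\quad r=n_\nu S,$$

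and let $R$ consist of the first $r$ rows of $O$. We have

$$r-k-2\Delta\ge(1-\gamma)\varphi_\nu b,\qquad r\le2\varphi_\nu b,\qquad|\mathcal P|\le\ell^bb^r.$$

Hence $\Gamma\le K_\nu$. A union bound covers all active levels.

Let $V^\nu$ be the subspace obtained with $\mu=g_q$, and write $g=g_{n_\nu}$. Both $\|Rw\|$ and $\mu\|w\|$ are at most $\|Tw\|/g$. Thus $w$ differs from a point of $V^\nu$ by a vector $w'$ with $\|w'\|\le2K_\nu\|Tw\|/g$.

After the first $n_\nu$ windows, every gain is at most $g\theta/K_\nu$. On those later windows, $Tw'$ therefore has norm at most $2\theta\|Tw\|$. Assign to each window of the block the restriction of $\sum_\nu TV^\nu$ to that window, where the sum is over active levels. Its dimension is at most $d_1$.

For a block with $p_0$ innovations, take the least $\nu$ with $p_0\le\gamma\varphi_\nu b$. Declare its first $\min(n_\nu,q)$ windows exceptional, which is all of them if $\nu$ is inactive. Minimality gives

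$$n_\nu/q\le\varphi_0+p_0/(\gamma^2b)+2\varepsilon.$$

Averaging over blocks, the exceptional fraction is at most $f$. The squared errors on the remaining windows sum to at most $4\theta^2\|v\|^2$. ∎

**Lemma 3.** Put $d_2=q(d_1+1)$. Let $(t,R,d')$ be $(f,R_1,d_1)$ when passing from left to right, and $(\varepsilon,R_2,d_2)$ when passing from right to left. With probability at least $1-S^{-2}$ over $R$, the following holds for all inputs and all $\theta\le\alpha\le1$.

From subspaces of dimension at most $d'$ on the first side, one can compute subspaces of dimension at most $q(d'+1)$ on the second side. If $v$ is $(t,\alpha)$-close to the former, it is $(\lambda,6K\alpha)$-close to the latter.

*Proof.* Let $\mathcal E$ be the exceptional set on the first side. For a vertex $a$ on the second side, let $t_a$ be the fraction of its edges that lead to $\mathcal E$. The singular value bound gives

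$$\sum_a(t_a-|\mathcal E|/N)^2\le\lambda^2N.$$

So at most $(q\lambda)^2N\le\lambda N$ vertices have $t_a>t+\varepsilon$. These are the new exceptional vertices.

Apply Lemma 1 in $\mathbb R^S$ to the following model. Each cell lies in its own subspace of dimension at most $d'+1$, except for $\lfloor(t+\varepsilon)D\rfloor$ unrestricted cells. Spanning sets for these subspaces form $S(d'+1)$ parameters. We may take

$$k\le(t+2\varepsilon)S,\quad|\mathcal P|\le2^D,\quad\Delta=\varepsilon S,\quad d=q(d'+1).$$

Then $r(t)-k-2\Delta\ge(\eta t+\varepsilon)S\ge\eta\,r(t)/6$, and so $\Gamma\le K$.

At vertex $a$ the decoder knows $y_a=Rv_a+e_a$, where $\sum_a\|e_a\|^2\le\theta^2$. For each cell at $a$, take the restriction of the subspace at its other endpoint, and add the restriction of $R^{\mathsf T}y_a$. Let $V$ be the subspace from Lemma 1 for these data and $\mu=\theta$. Output $V_a=V+\operatorname{span}(R^{\mathsf T}y_a)$.

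For nonexceptional $a$, the closeness assumption supplies vectors $e'_a$ with $\sum_a\|e'_a\|^2\le\alpha^2$ such that

$$w=v_a-e'_a-R^{\mathsf T}y_a=(I-R^{\mathsf T}R)v_a-e'_a-R^{\mathsf T}e_a$$

belongs to the model. Consequently

$$\operatorname{dist}(v_a,V_a)\le\|e'_a\|+K\Big(\|e'_a\|+\|e_a\|+\theta\big(\|v_a\|+\|e'_a\|+\|e_a\|\big)\Big).$$

The Euclidean norm over $a$ of the right side is at most $6K\alpha$. ∎

Apply Lemma 2 and then Lemma 3 twice. Since $72K^2\theta=\xi$, $\lambda\le\varepsilon$ and $q(d_2+1)\le d_*$, we obtain subspaces of dimension at most $d_*$ on *both* sides. The vector $v$ is $(\lambda,\xi)$-close to each family.

**Lemma 4.** From these two families one can compute a subspace $Y\subseteq\mathbb R^n$ with $\dim Y\le4d_*^2\xi^{-8}$ and the following property. Every such $v$ has a set of at most $3\xi n$ coordinates whose replacement by zeros leaves a vector $v'$ with $\operatorname{dist}(v',Y)\le7\xi$.

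*Proof.* All projections below are orthogonal and act on $\mathbb R^n$. Let $P_a$ project onto $V_a$, and let $\Pi_e$ project onto the cell $e$.

*Construction.* Call a cell *heavy* if $\|\Pi_eP_a\|_F^2>d_*/(\xi D)$ at one of its endpoints $a$, and *light* otherwise. Since $\sum_e\|\Pi_eP_a\|_F^2\le d_*$, at most a fraction $2\xi$ of the cells are heavy.

Let $\Pi$ project onto the light cells. Let $P'_a$ project onto the span of the left singular vectors of $\Pi P_a$ with singular value at least $\xi$. Then $P'_a\preceq\xi^{-2}\Pi P_a\Pi$. With $L=d_*\xi^{-3}$, we obtain

$$\|\Pi_eP'_a\|_F^2\le L/D,\qquad\|(I-P'_a)\Pi P_a\|\le\xi.\tag{8}$$

Let $P_{\rm L}$ and $P_{\rm R}$ be the sums of $P'_a$ over the two sides. Define $Y$ as the span of the left singular vectors of $P_{\rm L}P_{\rm R}$ with singular value at least $\xi$.

*Approximation.* Start with the $t_0\le2\lambda N$ exceptional vertices. Repeatedly add any vertex with more than $D/L$ edges into the current set.

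If $t_0=0$, nothing is added. Otherwise, after $t_0$ additions the set would span more than $Dt_0/L$ edges. By (1), a set of $2t_0$ vertices spans at most

$$Dt_0(t_0/N+\lambda)\le3\lambda Dt_0\le Dt_0/L$$

edges. The process therefore ends with a set $\mathcal E$ of at most $4\lambda N$ vertices.

Obtain $v'$ by setting to zero the heavy cells and the cells meeting $\mathcal E$. These contain at most $(2\xi+4\lambda)n\le3\xi n$ coordinates.

For $a\notin\mathcal E$, the restriction of $P_a$ to the light cells leading to $\mathcal E$ has squared norm at most $(D/L)\,d_*/(\xi D)=\xi^2$. Together with (8), this gives

$$\|(I-P'_a)v'_a\|\le2\xi\|v_a\|+\operatorname{dist}(v_a,V_a).$$

For $a\in\mathcal E$ we have $v'_a=0$. Hence $\|v'-P_{\rm L}v'\|$ and $\|v'-P_{\rm R}v'\|$ are at most $3\xi$. It follows that $\|v'-P_{\rm L}P_{\rm R}v'\|\le6\xi$, and so $\operatorname{dist}(v',Y)\le7\xi$.

*Dimension.* Suppose $t=\dim Y\ge1$. Let $U,U'\in\mathbb R^{n\times t}$ contain the corresponding left and right singular vectors. Then $P_{\rm L}U=U$, $P_{\rm R}U'=U'$ and $\operatorname{tr}(U^{\mathsf T}U')\ge\xi t$.

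Put $Q_a=U^{\mathsf T}P'_aU$ on the left and $Q_{a'}=U'^{\mathsf T}P'_{a'}U'$ on the right. On each side, these positive semidefinite matrices sum to $I_t$. For an edge $e=(a,a')$, (8) gives

$$\operatorname{tr}(U^{\mathsf T}\Pi_eU')\le\|P'_a\Pi_eP'_{a'}\|_F\,\|P'_{a'}U'U^{\mathsf T}P'_a\|_F\le\frac LD\langle Q_a,Q_{a'}\rangle^{1/2}.$$

Set $\omega_a=(\operatorname{tr}Q_a+t/N)^{1/2}$ and $F_a=Q_a/\omega_a$. On either side,

$$\sum_a\omega_a^2=2t,\qquad\sum_a\|F_a\|_F^2\le t,\qquad\Big\|\sum_aF_a\Big\|_F^2\le N.$$

The last inequality holds because $0\preceq\sum_aF_a\preceq\sqrt{N/t}\,I_t$. Summing over edges, and using Cauchy–Schwarz and (1),

$$\Big(\frac{\xi t}L\Big)^2\le\Big(\frac1D\sum_e\omega_a\omega_{a'}\Big)\Big(\frac1D\sum_e\langle F_a,F_{a'}\rangle\Big)\le2t(1+\lambda t).$$

Since $\lambda=\xi^2/(4L^2)$, this yields $t\le4L^2/\xi^2=4d_*^2\xi^{-8}$. ∎

*Completion of the proof of Proposition 1.* Let $k=\lfloor3\xi n\rfloor$. Since $\xi=\varepsilon^2$ and $q$ is large, Fact 3 applies to $B$ with column sets of size $2k$. This event, the norm bound on $B$, and the events of Lemmas 2 and 3 hold together with probability at least $3/4$.

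Enumerate a grid in $Y$ that covers its unit ball within distance $\xi$. It has at most $\exp((\ell u)^C)$ points. For one grid point $v_0$,

$$v=v_0+o+e,\qquad o=v-v'\text{ is }k\text{-sparse},\quad\|o\|\le1,\quad\|e\|\le8\xi.$$

After subtracting $Bv_0$, the decoder knows $\tilde y=Bo+e'$ with $\|e'\|\le25\sqrt q\,\xi$.

Let $\hat o$ keep the $k$ entries of $B^{\mathsf T}\tilde y$ of largest magnitude, and let $\Omega$ be the union of the supports of $o$ and $\hat o$. Since $\hat o$ is a best $k$-term approximation of $(B^{\mathsf T}\tilde y)_\Omega$,

$$\|\hat o-o\|\le2\|(B^{\mathsf T}\tilde y)_\Omega-o\|\le\tfrac14+3\|e'\|.$$

Thus $\|v_0+\hat o-v\|\le\frac14+83\sqrt q\,\xi\le\frac12$.

HALVE returns $c_0+\tau T^{-1}(v_0+\hat o)$ for every grid point. Its work consists of local enumerations, one singular value decomposition of size $n$, and the grid search. This is within the stated bound. ∎

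## Appendix C: Proof of Theorem 1

### A. Parameters

If $u$ is below the constant required in Section III, the right side of (5) is at least $n$ for large $C$. We then use $\Phi=I$ and return $y$.

Otherwise, pad all signals with zeros so that $b$ divides $n$. This changes $n$ and $h$ by a factor of at most $1+\eta$. The number of rows in (3) is at most

$$(1+\eta)fn+16\varepsilon n\le(1+\eta)^2\Big(\frac p{\gamma^2}+\frac h{(1-\gamma)^2}\Big)+O\Big(\frac{\varepsilon n}{\eta^2}\Big).$$

We have $\varepsilon n/\eta^2\le\eta h$, $\gamma\ge(1-\eta)\gamma_*$ and $1-\gamma\ge(1-\eta)(1-\gamma_*)$. Also

$$\frac p{\gamma_*^2}+\frac h{(1-\gamma_*)^2}=(p^{1/3}+h^{1/3})^3,$$

where the first term is read as zero if $p=0$. This proves (5). If $(1+\eta)f+6\varepsilon>1$, the same calculation shows that $\Phi=I$ satisfies (5).

For the amplification, note that

$$\sum_{\nu\ge0}\frac{\log\ell}{(1-\gamma)\varphi_\nu}=\frac{\log\kappa}{1+\eta}.$$

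There are $O(\eta^{-1}\log u)$ active levels. Both $\log(K/\theta)$ and $\log E$ are $O(\eta^{-1}\log(\ell u))$. Since $\eta\log\kappa=u^{3/4}\log\ell$ and $u$ is large,

$$\log(K_*E^{10})\le\frac{\log\kappa}{1+\eta}+O\big(u^{1/2}(\log u)^2\log\ell\big)\le\log\kappa.\tag{9}$$

### B. The Size of the Lists

We use the crude bound $E\ge100\sqrt q$.

**Lemma 5.** Given the event of Proposition 1, with probability at least $3/4$ over $B'$, we have (4) and $\|\Phi w\|\ge E^{-2}\|w\|_T$ for every $p'$-sparse $w$.

*Proof.* Run HALVE recursively $k$ times with $Z=0$, $y=0$, center $0$ and radius $1$, where $12\sqrt q\le2^k\le24\sqrt q$. The at most $M^k$ outputs do not depend on $B'$.

By Fact 3 and $n\ge H^2$, with probability at least $3/4$ we have $\|B'\|\le3\sqrt q$ and $\|B'Tc'\|\ge\|c'\|_T/2$ for every output $c'$.

Suppose that $w$ is $p'$-sparse, $\|w\|_T=1$ and $\|\Phi w\|<E^{-2}$. Since $E^{-2}\le2^{-k}/E$, the vector $w$ is within $T$-distance $1/(12\sqrt q)$ of an output. Therefore

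$$\|B'Tw\|\ge\tfrac{11}{24}-\tfrac14>\tfrac15.$$

This gives $\|\Phi w\|\ge1/(25\sqrt q)$, a contradiction. ∎

**Lemma 6.** On these events, let $\mathcal A\subseteq\mathcal X_p$ be a finite set whose distinct points satisfy $\|x-x'\|_T>E^3\max(\rho(x),\rho(x'))$. Then

$$\log|\mathcal A|\le2\ell q(1+\log_2\kappa)\log M.$$

*Proof.* Put $\mathcal A_0=\mathcal A$. If $|\mathcal A_k|\ge2$, let $\tau_k$ be its $T$-diameter. Every point of $\mathcal A_k$ has residual less than $\tau_k/E^3$. Two rounds of HALVE therefore cover $\mathcal A_k$ by $M^2$ balls of $T$-radius $\tau_k/4$. Let $\mathcal A_{k+1}$ be the largest intersection of $\mathcal A_k$ with one of these balls.

The diameters at least halve, so the process ends at a singleton $\mathcal A_t=\{x^*\}$. Moreover $|\mathcal A|\le M^{2t}$. It remains to bound $t$.

For $k<t$, choose $x^k\in\mathcal A_k$ such that $w=x^k-x^*$ satisfies $\tau_k/2\le\|w\|_T\le\tau_k$. Then

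$$\|\Phi w\|\le2\tau_k/E^3\le\|w\|_T/(4E^2).$$

Let $\Omega=\{i:|w_i|>\|w\|_T/(4E^2\sqrt n)\}$. The part of $w$ outside $\Omega$ has norm at most $\|w\|_T/(4E^2)$. If $|\Omega|\le p'$, Lemma 5 would give $\|w_\Omega\|_T\le\|w\|_T/2$, which contradicts the triangle inequality. Hence $|\Omega|>p+2\varepsilon n$.

By (4), at most $\varepsilon n$ entries of $w$ exceed $K_*\tau_k\sqrt{q/n}$ in magnitude. At most $p$ entries of $x^k$ are innovations. So at least $\varepsilon n$ pairs $(i,j)$ satisfy

$$\frac{\tau_k}{8E^2\sqrt n}<|z_{ji}-x^*_i|\le K_*\tau_k\sqrt{q/n}.$$

The ratio of the endpoints is at most $K_*E^3\le\kappa$, and $\tau_k$ at least halves at each step. A fixed pair therefore occurs for at most $1+\log_2\kappa$ values of $k$. There are $\ell n$ pairs, so $t\le\ell q(1+\log_2\kappa)$. ∎

Every output of PRUNE satisfies the hypothesis of Lemma 6. This proves the bound on the list size. Algorithm 1 has $O(\log(2\beta\kappa/\zeta))$ rounds, each costing $\exp((\ell\log\kappa)^{O(1)})n^3$ operations. Including the final sort, this gives the stated running time.

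### C. Correctness

We claim that at each radius $\tau$ the following holds:

> Every $x\in\mathcal X_p$ with $\|x\|\le2\beta$ and $\rho(x)\le\tau/E^6$ is within $T$-distance $\tau$ of $\mathcal L_\tau$.

This is true at $\tau=2\beta$. For the induction step, put $\alpha=2^{-\lceil4\log_2E\rceil}$, so that $E^{-5}\le\alpha\le E^{-4}$. Since $\rho(x)\le\alpha\tau/E$, the halving rounds produce a point within $T$-distance $\alpha\tau$ of $x$. Its projection $x'$ satisfies

$$\|x'-x\|_T\le2\alpha\tau,\qquad\rho(x')\le3\alpha\tau.$$

PRUNE retains a point within $T$-distance $E^3\rho(x')$ of $x'$. That point is within $5\tau/E\le\tau/2$ of $x$, which proves the claim.

Now let $x$ be arbitrary with $\|x\|\le\beta$, and put $\bar\sigma=\sigma_p(x)+\|y-\Phi x\|$. Let $x^\circ$ be a Euclidean nearest point of $\mathcal X_p$. Since $0\in\mathcal X_p$, we have $\|x^\circ\|\le2\beta$. Also $\rho(x^\circ)\le\bar\sigma$.

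Apply the claim at the smallest radius used that is at least $E^6\bar\sigma$. If there is none, use the initial list $\{0\}$. In either case, some list contains a point $x'$ with

$$\|x'-x^\circ\|_T\le r:=\max(2E^6\bar\sigma,\ \zeta/\kappa),\qquad\rho(x')\le2r.$$

The final pruning retains a point $\hat x$ with $\|\hat x-x^\circ\|_T\le3E^3r$. By (4) and (9),

$$\|\hat x-x\|\le\bar\sigma+3K_*E^3r\le\kappa\bar\sigma+\zeta.$$

The events used have joint probability at least $9/16$, and they do not depend on $x$, $y$ or $Z$. ∎

## Appendix D: Proof of Theorem 2

The kernel of $\Phi$ contains no nonzero $p$-sparse vector. Otherwise, all its multiples would have $\sigma_p=0$ and measurement zero. Taking $\beta/\zeta$ large would then contradict (2). In particular $m\ge p$.

Put $n'=n-p$. Project the last $n'$ columns of $\Phi$ onto the orthogonal complement of the span of the first $p$ columns, and call the result $\Phi'$. Its rank is at most $m-p$. Whenever $\Phi'x'=\Phi'x^0$, there is $o\in\mathbb R^p$ with $\Phi(o,x')=\Phi(0,x^0)$.

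*The measurement bound.* Take $z_j=(j,\dots,j)$ and $\mathcal G=\{0,\dots,J\}^{n'}$. Let $P$ project onto the row space of $\Phi'$, and put

$$r=\frac{\delta\sqrt{n'}}{4(\kappa+1)},\qquad\zeta=\frac\delta4.$$

The set $P\mathcal G$ lies in a ball of radius $\ell\sqrt{n'}/2$, in dimension at most $m-p$. The volume bound for covering numbers therefore divides $\mathcal G$ into at most

$$(1+2\ell\sqrt{n'}/r)^{m-p}\le(17\ell\kappa/\delta)^{m-p}$$

classes whose images under $P$ have diameter at most $r$.

Fix a class and a point $x^0$ in it. For $x$ in the class, let $x'=x+P(x^0-x)$. Some extension $(o,x')$ has measurement $\Phi(0,x^0)$, and it has $\sigma_p\le r$. Choose $\beta$ larger than the norms of these finitely many signals. By (2), the class is covered by $\Lambda$ balls of radius

$$(\kappa+1)r+\zeta\le\delta\sqrt{n'}/2.$$

The integer points in one such ball differ from any one of them by integer vectors of norm at most $\delta\sqrt{n'}$. Their number is at most

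$$e^{\delta n'}\Big(\sum_{k\in\mathbb Z}e^{-k^2/\delta}\Big)^{n'}\le e^{\delta n'}(1+2\delta)^{n'}\le e^{3\delta n'}.$$

Hence $\ell^{n'}\le\Lambda e^{3\delta n'}(17\ell\kappa/\delta)^{m-p}$, which is the first inequality in (6).

For (7) we may assume that $u$ is large. Take $\delta=1/u$, so that the denominator in (6) is at most $(1+\eta)\log\kappa$. Since $m\ge p$, we obtain

$$m-p\ge(1-C\eta)h-\frac pu-\frac{\log\Lambda}{\log\kappa}.$$

This gives (7). It also gives $m\ge(1-o(1))(p+h)$ whenever $u\to\infty$ and $\Lambda=e^{o(n)}$.

*The list bound.* Choose $t=\lfloor n'/(m-p+1)\rfloor$ disjoint sets of $m-p+1$ coordinates. Each supports a nonzero vector $v^k\in\ker\Phi'$. Take $z_j=j\,(0,\sum_kv^k)$.

For every $(j_1,\dots,j_t)\in\{0,\dots,J\}^t$, the vector $\sum_kj_kv^k$ extends to a point of $\mathcal X_p\cap\ker\Phi$. These $\ell^t$ points are distinct. For small $\zeta$ and large $\beta$, each needs its own list element. ∎
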